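# The Capacity of Learned Ground Metrics in Optimal Transport

Claude

*Autonomous unpublished manuscript*

## Abstract

Label distribution learning by optimal transport fits a kernel on the $L$ labels and turns it into a ground metric, but its risk analysis treats this metric as fixed. We ask how many examples the metric alone can fit. A kernel of rank $k$ has about $kL$ parameters. We prove that the resulting transport distances have pseudo-dimension $\Theta(kL^2)$ for every $2\le k\le L$, and $\Theta(L\log L)$ for $k=1$. For general metrics the answer is $\Theta(L^3)$. From rank two on, each parameter can thus store $\Theta(L)$ bits that the transport cost reads back. We also determine the capacity at every small margin, up to constants for metrics and up to a logarithm for kernels. At a constant margin it is quadratic in $L$ for metrics and nearly linear for kernels. The analysis yields a risk bound for learning the predictor and the kernel together.

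## Introduction

In label distribution learning, an instance is described by a probability vector over $L$ labels. Optimal transport (OT) compares two such vectors through a ground metric on the labels, which is often unknown. The LALOT method of Zhao and Zhou (2018) learns it along with the predictor, in the form $M_{ij}=K_{ii}-2K_{ij}+K_{jj}$ for a positive semi-definite kernel $K$. They prefer kernels to general metrics because the projection step is cheaper.

Their risk bound covers the step in which $M$ is held fixed. This leaves a natural question: *how much can the learned metric itself overfit, and does the kernel form restrain it?*

Counting parameters suggests a capacity of $L^2$ for metrics and $kL$ for kernels of rank $k$. We show that the true capacity can be much larger or much smaller, depending on the margin. The contributions are the following three.

1) We determine the pseudo-dimension up to constants at every rank. It is $\Theta(L\log L)$ at rank one, $\Theta(kL^2)$ at rank $k\ge2$, and $\Theta(L^3)$ for metrics. The lower bound comes from a transport problem that simulates a computation of depth $\Theta(L)$ and can be laid out in the plane.

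2) We trace the dependence on the margin $\gamma$. For bounded metrics the capacity is $\Theta(L^2\min\{L,\log(1/\gamma)\})$. For bounded kernels of rank $k\geq2$ it is $kL\min\{L,\log(1+1/(k\gamma^2))\}$, up to a factor $O(\log L)$ that disappears for $\gamma\le(k\log L)^{-1/2}$.

3) We give a risk bound that is uniform over the predictor and the kernel, in which the kernel contributes $\tilde O(\sqrt{L/m})$ for $m$ examples. General metrics require $\Omega(L^2)$ examples, so the kernel form also has a statistical advantage.

After related work and preliminaries, we present the construction, prove the matching upper bounds, and conclude.

## Related Work

**Ground Metric Learning** was introduced by Cuturi and Avis (2014), who fit a metric to similar and dissimilar pairs of histograms. Frogner et al. (2015) and Zhao and Zhou (2018) bound the risk of a predictor under a fixed metric. Inverse OT recovers a cost from samples of a coupling (Andrade, Peyré, and Poon 2023), which is a different observation model. We know of no earlier determination of the capacity of transport distances with a learned cost.

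**Capacity Bounds** for general piecewise polynomial classes (Goldberg and Jerrum 1995; Balcan et al. 2021) give $O(kL^2\log L)$ here, by comparing all vertices of the transport polytope. Gordon and Petrov (2017) similarly compare all cycles to bound the number of combinatorial types of a metric; see Allamigeon et al. (2026) for related counts. Point masses give the lower bound $\Omega(kL)$. We close this gap of order $L\log L$. Lower bounds for polytopes with freely placed vertices (Kupavskii 2020; arXiv:2612.18511) do not apply, since the vertices of a Wasserstein ball lie on fixed rays.

**Techniques** from several sources enter the proofs. Bit extraction and stagewise counting of sign patterns come from neural network theory (Bartlett, Maiorov, and Meir 1998; Bartlett et al. 2019), and so does the folding map (Telgarsky 2016). Le, Nguyen, and Nguyen (2026) use bit extraction in hyperparameter tuning. Our layered network is modelled on the hard flow instances of Zadeh (1973) and Disser and Skutella (2015). The covering estimate in Lemma 5 is due to Alon and Klartag (2017). The main new steps are to read bits from the optimal *value* through the marginals alone, and to realize the network with squared distances in any dimension $k\ge2$.

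## Preliminary

### Notations

Write $[N]=\{1,\dots,N\}$, let $\Sigma_L$ be the probability simplex, and let $\|M\|_\infty=\max_{ij}|M_{ij}|$. All constants in $O,\Omega,\Theta,\lesssim$ are absolute. Throughout, $L\ge11$ and $n=\lfloor L/11\rfloor$.

### Optimal Transport and Capacity

**Definition 1.** *(Optimal Transport)* A *query* is a pair $(r,c)\in\Sigma_L^2$. Its cost under $M$ is
$$d_M(r,c)=\min\{\langle P,M\rangle: P\ge0,\ P\mathbf 1=r,\ P^{\mathrm T}\mathbf 1=c\}.$$

Since every plan has total mass one, $|d_M-d_{M'}|\le\|M-M'\|_\infty$.

**Definition 2.** *(Cost Classes)* Let $\mathcal M$ be the set of metrics on $[L]$. Let $\mathcal K_k$ be the set of costs induced by kernels of rank at most $k$, that is, $M_{ij}=\|\phi_i-\phi_j\|^2$ with $\phi_i\in\mathbb R^k$. The bounded classes $\mathcal M^\circ$ and $\mathcal K_k^\circ$ require $\|M\|_\infty\le1$ and $\|\phi_i\|\le1$, respectively.

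**Definition 3.** *(Shattering)* A class *$\gamma$-shatters* queries $(r_t,c_t)_{t\in[m]}$ if there are thresholds $\tau_t$ such that, for every $\sigma\in\{\pm1\}^m$, some $M$ in the class satisfies
$$\sigma_t\,(d_M(r_t,c_t)-\tau_t)\ge\gamma\quad\text{for all }t.$$
The largest such $m$ is the fat-shattering dimension $\mathrm{fat}_\gamma$. The pseudo-dimension is $\mathrm{Pdim}=\sup_{\gamma>0}\mathrm{fat}_\gamma$.

**Theorem 1.** *(Warren 1968; Goldberg and Jerrum 1995) If $N\ge D$, then $N$ polynomials of degree at most two on $\mathbb R^D$ realize at most $(44N/D)^D$ sign vectors in $\{-,0,+\}^N$.*

In particular, the number is at most $(44N)^D$ for every $N\ge1$.

## The Proposed Construction

### Problem Statements

Fix $p,q\in[n]$. We seek queries indexed by $(a,b,j)\in[q]\times[n]\times[p]$ that can be given arbitrary signs $\sigma_{abj}$. One entry of the cost will store the $p$ signs with address $(a,b)$. A network of $O(p)$ labels, shared by all addresses, will extract the $j$-th sign.

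### Storing Signs by Folding

Put $\alpha_i=2^{p+2-i}$. For each address $(a,b)$, set $\sigma_{ab0}=1$ and define
$$x^{ab}_{p+1}=1,\qquad x^{ab}_i=\alpha_{i+1}-\sigma_{abi}\,x^{ab}_{i+1}\quad(i=p,\dots,0).$$
We omit the superscript when the address is fixed. Downward induction gives $1\le x_i\le\alpha_i-1$. Hence
$$x_i=|x_{i-1}-\alpha_i|,\qquad \sigma_{abj}\,(\alpha_{j+1}-x_j)\ge1\qquad(i,j\in[p]).\tag{1}$$
Thus folding $x_0$ a total of $j$ times reveals the $j$-th sign. We also need the correction term
$$y^{ab}=\sum_{i=1}^p2^{p-i}x^{ab}_i-2^px^{ab}_0.\tag{2}$$

### The Formulation

The network has *rows*, which send mass, and *columns*, which receive it. The rows are $q$ copies $s_0^1,\dots,s_0^q$ of a node $s_0$, a node $t_0$, and nodes $s_i,t_i$ for $i\in[p]$.

The table lists the columns, the rows allowed to send to them, and the costs $\Gamma$. All other row–column pairs are *forbidden*. Here $i\in[p]$, $v\in\{s_i,t_i\}$, $a\in[q]$ and $b\in[n]$, and $s_0$ stands for each of its copies.

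| Column | Allowed rows and costs |
|---|---|
| link $[s_{i-1},v]$ | $s_{i-1}$ at cost $\alpha_i/2$, and $v$ at cost $-\alpha_i/2$ |
| link $[t_{i-1},v]$ | $t_{i-1}$ and $v$, both at cost $0$ |
| $X_b$ | $s_0^a$ at cost $x_0^{ab}$, and $t_0$ at cost $0$ |
| $Y_b$ | $s_0^a$ at cost $y^{ab}$ |

Each row and each column is a separate label. This uses $q+2n+6p+1<L$ labels. All costs satisfy $|\Gamma|\le4^{p+1}$.

For the query $(a,b,j)$, put
$$w_i=2^{p-i}+\mathbf 1_{i=j}\quad(0\le i\le p),\qquad w_{p+1}=0.$$
These weights satisfy
$$w_i\ge\sum_{l>i}w_l.\tag{3}$$
The masses are as follows.

- Row $s_0^a$ has mass $w_0+2w_1+1$, and row $t_0$ has mass $w_0+2w_1$.
- For $i\in[p]$, row $s_i$ has mass $3w_i+2w_{i+1}$, and row $t_i$ has mass $w_i+2w_{i+1}$.
- Each of the four links of layer $i$ has mass $2w_i$.
- Column $X_b$ has mass $2w_0$, and column $Y_b$ has mass $1$.

All other masses are zero. Both sides have total mass $W=10\cdot2^p+1$, and dividing by $W$ gives the query. It does not depend on $\sigma$.

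### Reading a Sign

**Lemma 1.** *With these integer masses, there is a plan using only allowed pairs, and the least $\Gamma$-cost of such a plan is $V=-x^{ab}_j$.*

*Proof.* Delete the labels of mass zero and write $s_0=s_0^a$. The dual program maximizes, over row potentials $f$,
$$\sum_vr_vf(v)+\sum_\omega c_\omega\min_{v\text{ allowed for }\omega}\big(\Gamma(v,\omega)-f(v)\big).$$
We show that its maximum is $-x_j$. Linear programming duality then gives both claims.

Consider a column of mass $2w$ whose rows $u,v$ have costs $\theta/2,-\theta/2$. Together with mass $w$ from each of these rows, it contributes
$$w(f(u)+f(v))+2w\min\{\tfrac\theta2-f(u),\,-\tfrac\theta2-f(v)\}=-w\,|f(u)-f(v)-\theta|.$$
This applies to every link. Put $z_i=f(s_i)-f(t_i)$. In the same way, $X_b$ contributes $w_0x_0-w_0|z_0-x_0|$. Column $Y_b$, with one unit from $s_0$, contributes $y^{ab}$. The row masses not yet accounted for are $+w_i$ at $s_i$ and $-w_i$ at $t_i$, for $i\in[p]$.

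The dual objective is therefore $y^{ab}+w_0x_0-E(f)$, where
$$E(f)=w_0|z_0-x_0|+\sum_{i=1}^pw_iG_i.$$
Here, with $\beta=f(s_{i-1})-\alpha_i$ and $\beta'=f(t_{i-1})$,
$$G_i=\big(|f(s_i)-\beta|+|f(s_i)-\beta'|-f(s_i)\big)+\big(|f(t_i)-\beta|+|f(t_i)-\beta'|+f(t_i)\big).$$

As a function of $f(s_i)$, the first bracket has slopes $-3,-1,1$ and is minimized at $\max\{\beta,\beta'\}$. As a function of $f(t_i)$, the second has slopes $-1,1,3$ and is minimized at $\min\{\beta,\beta'\}$. The two minimum values add up to $|\beta-\beta'|=|z_{i-1}-\alpha_i|$. Each bracket exceeds its minimum by at least the distance to its minimizer. Hence
$$G_i\ge|z_{i-1}-\alpha_i|+\xi_i,\qquad \xi_i:=\big|z_i-|z_{i-1}-\alpha_i|\big|.$$

Put $\xi_0=|z_0-x_0|$. By (1) and induction, $|z_i-x_i|\le\xi_0+\dots+\xi_i$. It follows that $G_i\ge x_i+\xi_i-\sum_{l<i}\xi_l$. Using (3),
$$E(f)\ge\sum_{i=1}^pw_ix_i+\sum_{i=0}^p\xi_i\Big(w_i-\sum_{l>i}w_l\Big)\ge\sum_{i=1}^pw_ix_i.$$
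Equality holds if we take $z_0=x_0$ and then minimize the brackets layer by layer. By (2), the dual maximum is $y^{ab}+2^px_0-\sum_{i\ge1}w_ix_i=-x_j$. □

### Realizing the Ground Metric

We place the rows in the plane. Let $\mathbf u_i=(1,0)$ for even $i$ and $\mathbf u_i=(0,1)$ for odd $i$. Define the *sites*
$$\pi(s_i)=2^i\mathbf u_i,\qquad\pi(t_i)=-2^i\mathbf u_i\qquad(0\le i\le p).$$
Call two sites *adjacent* if they lie in consecutive layers or are $s_0,t_0$.

**Lemma 2.** *There is an absolute constant $\kappa\in(0,1/4]$ with the following property. For adjacent $u,v$ there is $B\le4^p$ such that, for all $|\delta_u|,|\delta_v|\le\kappa$, some point of $\mathbb R^2$ has squared distance $B+\delta_u$ from $\pi(u)$, $B+\delta_v$ from $\pi(v)$, and at least $B+\kappa$ from every other site.*

*Proof.* Let $u$ be in layer $i-1$ and $v$ in layer $i$. After dividing by $2^{i-1}$ and reflecting or exchanging the axes, we have $\pi(u)=(1,0)$ and $\pi(v)=(0,2)$. Every other site lies on an axis, with its nonzero coordinate outside $(1/2,4)$. The point $(3/2,3/2)$ has squared distance $5/2$ from $\pi(u)$ and $\pi(v)$, and at least $13/4$ from the others.

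For $s_0,t_0$, the point $(0,1/2)$ has squared distance $5/4$ from both, and at least $9/4$ from the others.

In both cases the chosen point is off the line through the two sites. The map from a point to its two squared distances therefore has an invertible derivative there. The inverse function theorem and continuity give one $\kappa$ for both configurations. Undoing the scaling multiplies the tolerance and the gap by $4^{i-1}\ge1$. □

**Proposition 1.** *There is an absolute constant $c_0\in(0,1)$ such that the $qnp$ queries are*

*(a) $c_064^{-p}$-shattered by $\mathcal M^\circ$;*

*(b) $c_064^{-p}q^{-1/2}$-shattered by $\mathcal K_k^\circ$, whenever $k\ge2$ and $q\le\max\{1,k-2\}$.*

*Proof.* Let $0<\varepsilon\le\varepsilon_0:=\kappa/(2\cdot4^{p+1}W)$. Suppose that for each $\sigma$ we have a matrix with
$$M(v,\omega)\ \begin{cases}=A_v+B_\omega+\varepsilon\Gamma(v,\omega)&\text{on allowed pairs},\\ \ge A_v+B_\omega+\kappa&\text{on forbidden pairs},\end{cases}\tag{4}$$
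where $A$ and $B$ do not depend on $\sigma$. These two terms add the same amount to every plan of a query, so we absorb them into its threshold.

With integer masses, some optimal plan is integral. If it used a forbidden pair, it would cost at least $\kappa-\varepsilon4^{p+1}(W-1)>\kappa/2$. The plan of Lemma 1 costs at most $\kappa/2$, so this is impossible. Thus $d_M$ equals $-\varepsilon x_j^{ab}/W$ plus a constant independent of $\sigma$. By (1), the queries are shattered with margin $\varepsilon/W$. It remains to realize (4).

(a) Take $\varepsilon=\varepsilon_0$. Put allowed pairs at distance $3/4+\varepsilon\Gamma$, and all other pairs of distinct labels at distance $1$. All these distances lie in $[1/2,1]$, so they form a metric. It satisfies (4) with $A=0$ and $B=3/4$. The margin is $\Omega(16^{-p})$.

(b) Take $\varepsilon=\varepsilon_0/\sqrt q$. Put the rows at their sites, with every copy of $s_0$ at $\pi(s_0)$, and put unused labels at the origin. Place each column $\omega$ by Lemma 2, applied to its allowed rows with $\delta_v=\varepsilon\Gamma(v,\omega)$, using the cost of $s_0^1$ for $s_0$. For $Y_b$, use the pair $s_0,t_0$ with $\delta_{t_0}=\kappa$. If $q=1$, this planar configuration satisfies (4).

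If $q\ge2$, append $q$ coordinates. For $a\ge2$, give $s_0^a$ the $a$-th basis vector, and give all other rows the zero vector. Give each column $\omega$ a unit vector $\zeta$ with
$$\zeta_a=\tfrac\varepsilon2\big(\Gamma(s_0^1,\omega)-\Gamma(s_0^a,\omega)\big)\qquad(2\le a\le q),$$
where $\zeta_a=0$ if $s_0$ is forbidden for $\omega$. Since $\varepsilon4^{p+1}\sqrt q\le1$, we can choose $\zeta_1$ to make the norm one. The new coordinates add $2-2\zeta_a$ to the cost from $s_0^a$ for $a\ge2$, and add $1$ to the cost from every other row. So (4) holds in dimension $q+2\le k$.

All points have norm at most $2^{p+2}$. Scaling them into the unit ball leaves the margin $\varepsilon/(4^{p+2}W)=\Omega(64^{-p}q^{-1/2})$. □

## Theoretical Results

We first bound the number of ways in which optimal plans can depend on the cost. A *matching* is a set of pairs in $[L]^2$ with distinct rows and distinct columns. It is *optimal* if it has least cost among matchings with the same row set and column set. Let $T_s(M)$ be the set of optimal matchings with at most $s$ pairs.

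A plan $P$ is optimal if and only if every matching in its support is optimal. Indeed, a non-optimal matching can be rerouted. Conversely, if $P'$ is a cheaper plan, then $P'-P$ decomposes into simple alternating cycles that remove mass only where $P'<P$. One of them has negative cost, and the pairs from which it removes mass form a non-optimal matching. Consequently, $T_L(M)$ determines the optimal plans of all queries.

**Lemma 3.** *If the entries of $M(\theta)$ are polynomials of degree at most two in $\theta\in\mathbb R^D$, then $T_L(M(\theta))$ takes at most $2^{O(DL)}$ values.*

*Proof.* The set $T_1$ is constant. Let $s<t=\min\{2s,L\}$ and fix a value of $T_s$. For all $I,J\subseteq[L]$ with $|I|=|J|\le s$, choose a matching from $I$ to $J$ in $T_s$. Let $\mu_{I,J}(\theta)$ be its cost.

Now let $s<|I|=|J|\le t$, and let $I'$ consist of the $s$ smallest elements of $I$. A matching from $I$ to $J$ that sends $I'$ onto $J'$ is optimal exactly when its two parts are optimal and $J'$ minimizes
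$$\mu_{I',J'}(\theta)+\mu_{I\setminus I',\,J\setminus J'}(\theta).$$
There are at most $(eL/t)^{2t}$ pairs $(I,J)$, with at most $4^t$ comparisons each. So, given $T_s$, the set $T_t$ is determined by the signs of at most $(2eL/t)^{2t}$ quadratics. By Theorem 1, this stage adds $O(Dt\log(2eL/t))$ to the logarithm of the number of values.

We sum over $t=L$ and the powers of two below $L$. The $l$-th largest such power lies in $[2^{-l}L,2^{1-l}L)$ and contributes $O(DL\,l\,2^{-l})$. The total is $O(DL)$. □

Rank one needs its own construction.

**Lemma 4.** $\mathrm{Pdim}(\mathcal K_1)\ge n\lfloor\log_2(n+1)\rfloor$.

*Proof.* Fix labels at $0,\frac12,1,\dots,n$. Let $n$ further *memory* labels take arbitrary positions in $\{0,\dots,n\}$. For $g:\{0,\dots,n\}\to\{0,1\}$, put
$$\rho_i=i-\tfrac12+\tfrac12\big(g(i)-g(i-1)\big)\in\{i-1,\ i-\tfrac12,\ i\}\qquad(i\in[n]).$$
Before normalization, a query sends mass $2$ from each fixed label $\rho_i$, counted with multiplicity, and mass $1$ from one memory label. It receives mass $2$ at each of $0,\dots,n-1$ and mass $1$ at $n$.

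Suppose the memory label is at $x$. Send its mass to $x$. For $i\le x$, send both units from $\rho_i$ to $i-1$. For $i>x$, send one unit to $i-1$ and one to $i$. This plan is monotone, hence optimal for the squared distance. Its cost is
$$\sum_{i=1}^n\big[(\rho_i-i+1)^2+(\rho_i-i)^2\big]+\sum_{i=1}^{x}\big(2(\rho_i-i)+1\big).$$
The first sum does not depend on $x$, and the second equals $g(x)-g(0)$. Taking $g$ to be each of the lowest $\lfloor\log_2(n+1)\rfloor$ binary digits reads that many independent bits from every memory label. □

We can now state the main result.

**Theorem 2.** *For all $2\le k\le L$,*
$$\mathrm{Pdim}(\mathcal K_1)=\Theta(L\log L),\qquad\mathrm{Pdim}(\mathcal K_k)=\Theta(kL^2),\qquad\mathrm{Pdim}(\mathcal M)=\Theta(L^3).$$

*Proof.* The lower bounds follow from Lemma 4 and from Proposition 1 with $p=n$. We take $q=n$ for metrics and $q=\min\{n,\max\{1,k-2\}\}=\Omega(k)$ for kernels.

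For the upper bounds, parametrize $\mathcal K_k$ by the $D=kL$ coordinates of $\phi$, and $\mathcal M$ by its $D=L^2$ entries. Let $Z$ be the number of values of $T_L$. Once $T_L$ is fixed, each query has a fixed optimal plan, so its cost is a fixed polynomial of degree at most two. If $m\ge D$ queries are shattered, Theorem 1 gives
$$2^m\le Z\,(44m/D)^D,$$
and hence $m=O(D+\log Z)$. By Lemma 3, $m=O(DL)$.

For $k=1$, a matching is optimal exactly when it is monotone. So $T_L$ depends only on the weak ordering of $\phi_1,\dots,\phi_L$, and $Z\le L^L$. □

The same orders govern the task of fitting a metric to similar and dissimilar pairs.

**Corollary 1.** *For each class in Theorem 2, the classifiers $(r,c)\mapsto\mathbf 1[d_M(r,c)\le1]$ have VC dimension of the order stated there.*

*Proof.* The VC dimension is at most the pseudo-dimension. For the converse, note that our constructions have positive thresholds $\tau_t$ and leave a label $o$ unused. Place $o$ so that its cost to every other label is at least the largest cost among those labels. This is possible in each class.

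Let $\tau=\min_t\tau_t$. Scale both marginals of query $t$ by $\tau/\tau_t$, and put the remaining mass on $o$. By an exchange argument, some optimal plan leaves that mass in place. The cost is thus multiplied by $\tau/\tau_t$, and every threshold becomes $\tau$. Now divide $M$ by $\tau$. □

**Remark 1.** A biased regularizer need not lower the pseudo-dimension. Let $M_0$ be the discrete metric, and replace each metric $M$ of Proposition 1(a) by $M'=M_0+\theta(M-M_0)$ with small $\theta>0$. The marginals of each query have disjoint supports, so $d_{M'}=1-\theta+\theta d_M$ and shattering persists. Moreover, $M'$ is induced by $K=\frac12(\mathbf 1\mathbf 1^{\mathrm T}-M')$, which tends to half the identity as $\theta\to0$. Every neighborhood of that kernel therefore has pseudo-dimension $\Theta(L^3)$.

**Remark 2.** The Sinkhorn distance differs from $d_M$ by at most $2\log L/\lambda$ (Zhao and Zhou 2018, Lemma 2). Multiplying our costs by a large constant shows that the lower bounds of Theorem 2 also hold for the Sinkhorn distance, at every $\lambda>0$.

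To handle margins we need a covering estimate. We include its proof to cover the whole parameter range.

**Lemma 5.** *(After Alon and Klartag 2017) For $0<\gamma\le1$, the class $\mathcal K_k^\circ$ has a $\|\cdot\|_\infty$-cover of radius $\gamma$ whose size $N$ satisfies*
$$\log N\lesssim kL\log\Big(1+\frac{\log L}{k\gamma^2}\Big)\le\frac{L\log L}{\gamma^2}.$$

*Proof.* By Johnson and Lindenstrauss (1984), the points $\phi_i$ and the origin can be mapped to dimension $k_0=O(\gamma^{-2}\log L)$ with every squared distance multiplied by a factor in $[1-\gamma/8,1]$. This changes $M$ by at most $\gamma/2$. The claimed bound increases with $k$, so it suffices to find a cover of radius $\gamma/2$ when $k\le k_0$.

Let $\eta$ be a small constant times $\gamma/\sqrt{\log L}$, so that $\eta\sqrt k\le1$. Round all coordinates independently and without bias to neighboring multiples of $\eta$. This gives vectors $\psi_i$ with $\|\psi_i\|\le2$. For $i<j$,
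$$\langle\psi_i,\psi_j\rangle-\langle\phi_i,\phi_j\rangle=\langle\psi_i-\phi_i,\phi_j\rangle+\langle\psi_i,\psi_j-\phi_j\rangle.$$
By Hoeffding's inequality, each term exceeds $\gamma/16$ in absolute value with probability at most $L^{-3}$. So some rounding preserves all off-diagonal inner products within $\gamma/8$. Recording also each $\|\phi_i\|^2$ within $\gamma/8$ determines $M$ within $\gamma/2$.

By comparing volumes, each $\psi_i$ has $(O(1)/(\eta\sqrt k))^k$ possible values. Each recorded norm has $O(1/\gamma)$ values. As $k\le k_0$, taking logarithms gives the bound. □

**Theorem 3.** *There is an absolute constant $\gamma_0>0$ such that, for $0<\gamma\le\gamma_0$ and $2\le k\le L$,*
$$\mathrm{fat}_\gamma(\mathcal M^\circ)=\Theta\big(L^2\min\{L,\log(1/\gamma)\}\big)$$
*and*
$$kL\min\Big\{L,\log\Big(1+\frac1{k\gamma^2}\Big)\Big\}\lesssim\mathrm{fat}_\gamma(\mathcal K_k^\circ)\lesssim kL\min\Big\{L,\log\Big(1+\frac{\log L}{k\gamma^2}\Big)\Big\}.$$

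*Proof.* If $m$ queries are $\gamma$-shattered, the $2^m$ witnessing costs are $2\gamma$-separated in $\|\cdot\|_\infty$. Hence $2^m$ is at most the size of any cover of radius $\gamma/2$. Entrywise rounding covers $\mathcal M^\circ$ with $O(1/\gamma)^{L^2}$ matrices, and Lemma 5 covers $\mathcal K_k^\circ$. Together with Theorem 2, this proves the upper bounds.

For the lower bounds, set $\gamma_0=c_0/64$. For metrics, apply Proposition 1(a) with $q=n$ and $p=\min\{n,\lfloor\log_{64}(c_0/\gamma)\rfloor\}$.

For kernels, let $Q=(\gamma_0/\gamma)^2\ge1$. Proposition 1(b) gives margin at least $\gamma$ when $q\cdot4096^{p-1}\le Q$. Choose
$$q=\min\{n,\max\{1,k-2\},\lfloor Q\rfloor\},\qquad p=\min\{n,\,1+\lfloor\log_{4096}(Q/q)\rfloor\}.$$
If $Q\le k$, then $qnp\gtrsim L/\gamma^2\ge kL\log(1+1/(k\gamma^2))$. If $Q>k$, then $q\gtrsim k$ and $p\gtrsim\min\{L,1+\log(Q/k)\}$, which again gives the claim. □

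**Remark 3.** The two kernel bounds agree up to constants when $\gamma\le(k\log L)^{-1/2}$. Otherwise they differ by at most $O(\log L)$. For metrics and full-rank kernels, the capacity $L^3$ is reached only at margins exponentially small in $L$. At polynomially small margins $L^{-C}$ with fixed $C\ge1$, both classes have capacity $\Theta(L^2\log L)$.

Finally, we return to joint learning. Let $\mathcal H$ be a class of predictors with values in $\Sigma_L$. Let $R_M(h)=\mathbb E\,d_M(h(\mathbf x),\mathbf y)$, and let $\hat R_M(h)$ be the average over $m\ge2$ independent examples. Define
$$\mathfrak R^*=\sup_{M\in\mathcal K_L^\circ}\ \mathbb E\sup_{h\in\mathcal H}\frac1m\sum_{t=1}^m\sigma_t\,d_M(h(\mathbf x_t),\mathbf y_t),$$
where the $\sigma_t$ are independent uniform signs. This is the Rademacher complexity for a fixed metric, the quantity controlled in earlier risk analyses.

**Theorem 4.** *With probability at least $1-\delta$, for all $h\in\mathcal H$ and all $M\in\mathcal K_L^\circ$,*
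$$|R_M(h)-\hat R_M(h)|\lesssim\Big(\mathfrak R^*+\sqrt{\frac{L\log L}m}\Big)\log m+\sqrt{\frac{\log(1/\delta)}m}.$$

*Proof.* By Lemma 5 there are nets $\mathcal N_l\subset\mathcal K_L^\circ$ of radius $4\cdot2^{-l}$, with $\mathcal N_0=\{0\}$ and $\log|\mathcal N_l|\lesssim4^lL\log L$. Write $\Delta_M=R_M-\hat R_M$.

Take $M\in\mathcal N_l$ and $M'\in\mathcal N_{l-1}$ with $\|M-M'\|_\infty\le12\cdot2^{-l}$. For either sign, $\sup_h\pm(\Delta_M-\Delta_{M'})(h)$ has mean at most $4\mathfrak R^*$, by symmetrization. Changing one example changes it by at most $24\cdot2^{-l}/m$. McDiarmid's inequality and a union bound show that, with probability at least $1-2^{-l}\delta$, all these suprema are at most
$$4\mathfrak R^*+O\Big(\sqrt{L\log L/m}+2^{-l}\sqrt{\log(1/\delta)/m}\Big).$$
For a general $M$, telescope along its nearest net points for $l\le\lceil\log_2m\rceil$. The remainder is at most $8/m$. □

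**Remark 4.** No such bound holds for $\mathcal M^\circ$, even with a single predictor. Let $(h(\mathbf x),\mathbf y)$ be uniform on a $\gamma_0$-shattered set of size $N=\Omega(L^2)$, and let $m\le N/2$. Choose $M$ above the thresholds on the unseen queries and below them on the seen ones, and choose $M'$ with the opposite signs. Then $\Delta_M-\Delta_{M'}\ge\gamma_0$, so one of the two deviations is at least $\gamma_0/2$ in absolute value.

## Conclusion

A learned ground metric can fit $\Theta(L)$ examples per parameter, and this already happens for label embeddings in the plane. Without a margin, full-rank kernels and general metrics have the same cubic capacity. With a constant margin, kernels have nearly linear capacity and metrics have quadratic capacity.

Two questions remain open. One is whether the $\log L$ in the kernel bound of Theorem 3 is necessary. The other is whether the upper bounds of Theorem 2 hold for the Sinkhorn distance, for which we have proved only the lower bounds.
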